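# Confidence intervals for the number of distinct objects under k-wise independent hashing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals for the number $F_0$ of distinct objects in a stream are usually derived for an ideal hash function. We ask how much memory an interval of relative half-width $\varepsilon$ needs if it must be valid for every $k$-wise independent hash function. The confidence level is fixed, $\varepsilon\to0$, and the universe is large but not doubly exponential in $\varepsilon^{-2}$.

For every fixed $k$, we prove that every mergeable sketch fed by one such function needs $\Omega(\varepsilon^{-2}\log(1/\varepsilon))$ bits, and that this order is attained. For linearizable sketches, we find the optimal memory up to a constant factor for all $k$, and with its leading constant when $k\to\infty$. In this class the cost of limited independence disappears at the threshold $k\sim2\log(1/\varepsilon)/\log\log(1/\varepsilon)$. Finally, for fixed $k$, the best half-width from $a_0$ HyperLogLog-type registers of fixed precision, with a bounded number of hash functions, has order $a_0^{-j/(2j+1)}$, where $j=\lfloor k/2\rfloor$.

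## 1. Introduction

A Flajolet–Martin algorithm hashes each object of a stream and combines the result with its memory through an associative, commutative and idempotent operation. The memory therefore ignores order and repetitions, and it can be used to estimate the number $F_0$ of distinct objects.

The data are arbitrary, so a confidence statement is a statement about the hash function. Aletti [1] derives Chernoff-type intervals for an array of registers by assuming that all hash values are independent, and contrasts them with the Chebyshev bounds of the complexity literature. The latter need only a few values at a time to be independent. This paper measures what the stronger assumption is worth in memory.

*State of the art.* The classical analyses [9, 10], the likelihood theory of [7] and the recent deviation inequalities of [11] assume an ideal hash function. In that model Pettie and Wang [18] found the optimal product of entropy and variance for *linearizable* sketches, a class containing PCSA and HyperLogLog. Jiang, Wang and Yao [13] found the constant $2.459261\ldots$ for the same class with fixed memory.

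With pairwise independent hashing and a universe of size $N$, Bar-Yossef et al. [4] use $O(\varepsilon^{-2}(\log(1/\varepsilon)+\log\log N)+\log N)$ bits. Kane, Nelson and Woodruff [14] reach the optimal $O(\varepsilon^{-2}+\log N)$, with independence of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$. Dahlgaard et al. [8] analyze register arrays under mixed tabulation hashing.

The closest lower bound is due to Pătraşcu and Thorup [17]. They show that approximate min-wise hashing needs the logarithmic independence that Indyk [12] proved sufficient. That result concerns one statistic. We know of no earlier bound that makes the memory depend on the independence for every estimator.

*Original contribution.* We prove three results, under the conditions on $N$ stated in Section 4.

- For fixed $k$, the factor $\log(1/\varepsilon)$ is unavoidable for **every** mergeable sketch fed by one $k$-wise independent function (Theorem 4.1).
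- For linearizable sketches with boundedly many hash functions, one explicit function describes the whole trade-off between memory and independence (Theorem 4.2). In this class, the order of independence used in [14] is necessary for $O(\varepsilon^{-2})$ bits.
- For the registers of [1], with fixed precision and a fixed number of hash functions, we find the minimax number of registers up to a constant factor (Theorem 4.3).

As in [17], the lower bounds concern guarantees that hold for all $k$-wise independent families. They do not say that a particular practical hash function fails.

*Organization of the paper.* Section 2 fixes the model. Section 3 describes and analyzes an algorithm that attains the memory bounds. Section 4 states the main theorems, and Section 5 discusses their asymptotic regimes. Complete proofs are in the Supplementary Material.

## 2. Description of the parameters and statistics

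Objects belong to $\{1,\dots,N\}$. A random function $H:\{1,\dots,N\}\to[0,1)$ is *$k$-wise independent* if its values at any $k$ distinct objects are independent and uniform. Throughout, $k\ge2$ and $\log$ is the natural logarithm.

A *mergeable sketch* consists of a finite join-semilattice $L$ with a least element and a measurable map $\gamma:[0,1)\to L$. Its state is the join of the elements $\gamma(H(o))$ over the stream, and its *size* is $B=\log_2|L|$. A hash value $y$ is *absorbed* by a state $s$ if $\gamma(y)\le s$, and is *free* otherwise. The hash function is the only source of randomness, and its storage is not counted.

**Definition 2.1.** A sketch *admits a $(k,\varepsilon,\alpha)$-interval* if some function $\hat F$ of its state satisfies
$$P\big(e^{-\varepsilon}\hat F\le F_0\le e^{\varepsilon}\hat F\big)\ge\alpha$$
for every stream with $\varepsilon^{-3}\le F_0\le N$ and every $k$-wise independent $H$.

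A *linearizable sketch* [18] has disjoint cells $C_1,\dots,C_I\subset[0,1)$ with areas $p_i>0$. Let $U_i$ indicate that some hash value of the stream lies in $C_i$. The state is given by
$$S_i=\max\{U_i,\ \varphi_i(S_1,\dots,S_{i-1})\},$$
where each Boolean function $\varphi_i$ is nondecreasing. Cell $i$ is *forced* when $\varphi_i=1$, and its *load* at cardinality $n$ is $np_i$.

The map $U\mapsto S$ is monotone, and hitting a cell with $S_i=1$ changes nothing. Hence the sketch is mergeable, with $L$ the set of its states. We also allow a fixed number $c_0$ of such *columns*, fed by mutually independent $k$-wise independent functions. Their sizes add.

**Guiding example.** In [1], the first $r_0$ binary digits of a hash value select a row, and the next $z_0$ form an integer $Z$. The position of the first $1$ among the remaining digits is $X$, which we cap at some $X_{\max}\ge\log_2N$. Each row stores the largest $X$ and, among ties, the smallest $Z$. With $c_0$ hash functions there are $a_0=c_02^{r_0}$ registers, and HyperLogLog is the case $c_0=1$, $z_0=0$.

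Each column is linearizable. Take one cell for each row and each pair $(X,Z)$, order the cells of a row by decreasing $X$ and then increasing $Z$, and force those after the first hit.

Put $\Psi(u)=P(|\mathcal N(0,1)|\le u)$ and $z_\alpha=\Psi^{-1}(\alpha)$. The central parameter is the *critical load*
$$\xi=\big((j+1)!\,\varepsilon\big)^{1/j},\qquad j=\lfloor k/2\rfloor .$$
With $h_2$ the binary entropy, define
$$\mathsf h(x)=h_2\big(\min\{1-e^{-x},\tfrac12\}\big),\qquad \iota(x)=\frac{x^2}{e^x-1},$$
$$G(t)=\int_0^t\mathsf h(x)\frac{dx}x,\qquad J(t)=\int_0^t\iota(x)\frac{dx}x,\qquad \kappa(x)=\min_{0<t\le x}\frac{G(t)}{J(t)} .$$
By [13, Lemma 2], $G/J$ has its global minimum $\kappa_*=2.459261\ldots$ at $t_*=3.3579\ldots$. Thus $\kappa(x)=\kappa_*$ for $x\ge t_*$.

## 3. Description of the algorithm

The algorithm depends on $q>0$ and on two small constants $\eta,\tau\in(0,1)$. If $j>\lceil\log(1/\varepsilon)\rceil$, we first lower $k$ to $2\lceil\log(1/\varepsilon)\rceil$. For small $\varepsilon$ this leaves $\kappa(\xi)=\kappa_*$ unchanged.

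Let $x_1$ minimize $G/J$ on $(0,\min\{t_*,(\tau/2)^{1/j}\xi\}]$, and set
$$M=\frac{(1+\eta)q^2}{\varepsilon^2J(x_1)},\qquad p_i=\frac{\varepsilon^2x_1}{N}\,e^{i/M}\quad(1\le i\le I),$$
where $I$ is the first index with $p_I\ge2x_1\varepsilon^3$. Then $Mx_1\asymp\varepsilon^{-2}$, and the cells have total area $O(\varepsilon)$. Finally, let
$$\ell(x)=\max\Big\{0,\log_2\frac1{e^x-1}\Big\},\qquad \Lambda_*=M\int_0^{x_1}(1-e^{-x})\ell(x)\frac{dx}x+\eta MG(x_1).$$

**Algorithm 1 (streaming).** Maintain the linearizable sketch in which cell $u$ is forced when
$$\Lambda_u:=\sum_{i<u}S_i\,\ell(x_1p_i/p_u)>\Lambda_* .$$

**Algorithm 2 (querying).**

1. Find the index $i_0$ of the $\lceil1/\varepsilon\rceil$-th cell with $S_i=1$, and put $\tilde n=1/(\varepsilon Mp_{i_0})$.
2. Define $\nu$ by rounding $\log\tilde n$ to the nearest multiple of $\varepsilon^{1/4}$ and exponentiating.
3. Put $w_i^\nu=\nu p_i/(1-e^{-\nu p_i})$ if $\nu p_i\le x_1$, and $w_i^\nu=0$ otherwise.
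4. Return the solution $\hat F$ of $\sum_iw_i^\nu(1-e^{-\hat Fp_i})=\sum_iw_i^\nu S_i$. If a step is undefined, return $1$.

This is a variant of the capped bitmap of [13], with the window cut just below the critical load.

### 3.1. Mathematical and statistical analysis of the algorithm

Below the critical load, occupancies are well approximated by polynomials of degree $j$. The proof uses inclusion–exclusion, as in [12, 14].

**Lemma 3.1.** *Let $\varepsilon\to0$ and $\tau\le1$, and hash $n\ge\varepsilon^{-3}$ objects $k$-wise independently. Consider disjoint cells of total area $O(\varepsilon)$, whose loads $y_i$ satisfy $y_i\le4$ and $y_i^j\le\tau\xi^j$. For real weights $w_i$, put $s^2=\sum_iw_i^2e^{-y_i}(1-e^{-y_i})$. Then*
$$\sum_iw_i(U_i-1+e^{-y_i})=T+R,$$
*where $T$ and $R$ are linear in the weights and*
$$ET^2\le(1+o(1))s^2,\qquad E|R|\le2\tau\varepsilon\sum_i|w_i|y_i .$$
*If also $k\to\infty$, $s\to\infty$ and the weights are bounded, then $T/s$ converges in law to $\mathcal N(0,1)$.*

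**Proposition 3.2.** *Fix $\alpha$ and $\eta$. Take $q=(1-\alpha)^{-1/2}$, or take $q=z_\alpha$ if $k\to\infty$ as $\varepsilon\to0$. If $\tau$ is a sufficiently small constant, then Algorithms 1 and 2 give a $(k,\varepsilon,\alpha)$-interval for all small $\varepsilon$ and all $N\ge\varepsilon^{-3}$. The size is at most*
$$\big((1+\eta)^2+o(1)\big)\,q^2\kappa(\xi)\,\varepsilon^{-2}+\log_2\log N .$$

## 4. Confidence intervals for $F_0$

**Theorem 4.1 (all mergeable sketches).** *Fix $k\ge2$ and $\alpha\in(0,1)$. There is $c>0$ such that, for all small $\varepsilon$ and all $N\ge\varepsilon^{-5}$, every mergeable sketch with one hash function that admits a $(k,\varepsilon,\alpha)$-interval has size*
$$B\ge c\,\varepsilon^{-2}\log(1/\varepsilon).$$
*This order is attained whenever $\log\log N\le\varepsilon^{-2}$.*

The theorem allows an object to update any number of registers, for example by cutting one long hash value into pieces as in [1].

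**Theorem 4.2 (linearizable sketches).** *Fix $\alpha\in(0,1)$ and $c_0$. Let $B_{\rm opt}$ be the least size of a linearizable sketch with at most $c_0$ columns that admits a $(k,\varepsilon,\alpha)$-interval. Let $\varepsilon\to0$, with $k=k(\varepsilon)\ge2$ arbitrary, and suppose that*
$$\log N/\log(1/\varepsilon)\to\infty,\qquad \varepsilon^2\log\log N\to0 .$$
*Then*
$$z_\alpha^2-o(1)\le\frac{\varepsilon^2B_{\rm opt}}{\kappa(\xi)}\le\frac1{1-\alpha}+o(1).$$
*If $k\to\infty$, however slowly, then $B_{\rm opt}\sim z_\alpha^2\,\kappa(\xi)\,\varepsilon^{-2}$.*

**Theorem 4.3 (registers).** *Fix $\alpha\in(0,1)$, $c_0$ and $z_0$. For all small $\varepsilon$, all $k\ge2$ and all $N\ge\varepsilon^{-8}$, the least number of registers for which the array of the guiding example admits a $(k,\varepsilon,\alpha)$-interval is*
$$\Theta\big(\varepsilon^{-2}\max\{1,1/\xi\}\big).$$
*The implied constants depend only on $\alpha$, $c_0$ and $z_0$.*

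*Sketch of the proofs.* The upper bounds follow from Lemma 3.1 (Section B). The lower bounds have two steps.

**First step.** A $k$-wise independent function can hide a fraction of order $\varepsilon$ of the objects among values that the state already absorbs. For linearizable sketches, parity constraints make the occupancy of cells above the critical load uninformative about $F_0$ (Section D). A general semilattice has no suitable cells. There we multiply centered absorption indicators from $2k$ independent blocks of objects, and correct the resulting law to make it exactly $k$-wise independent (Section C).

**Second step.** The remaining information comes from hash values that are unlikely to be absorbed. The interval needs about $\varepsilon^{-2}$ of them, and each costs about $\log(1/\varepsilon)$ bits when $k$ is fixed. ∎

## 5. Analytical asymptotic discussion

Put $k_*=2\log(1/\varepsilon)/\log\log(1/\varepsilon)$. Stirling's formula gives
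$$\log(1/\xi)=j^{-1}\log(1/\varepsilon)-\log j+O(1).$$
Combining this with (A.1) below, Theorems 4.2 and 4.3 yield the following table.

| Independence | Bits (linearizable) | Registers |
|---|---|---|
| $k$ fixed | $\Theta(\varepsilon^{-2}\log(1/\varepsilon))$ | $\Theta(\varepsilon^{-2-1/j})$ |
| $k\to\infty$, $k=o(k_*)$ | $\sim\frac2k z_\alpha^2\varepsilon^{-2}\log_2(1/\varepsilon)$ | $\Theta(\varepsilon^{-2-1/j}/j)$ |
| $k\sim ck_*$, $0<c<1$ | $\sim(\frac1c-1)z_\alpha^2\varepsilon^{-2}\log_2\log(1/\varepsilon)$ | $\varepsilon^{-2}(\log\frac1\varepsilon)^{1/c-1+o(1)}$ |
| $k\ge ck_*$, $c>1$ | $\sim\kappa_*z_\alpha^2\varepsilon^{-2}$ | $\Theta(\varepsilon^{-2})$ |

For $k=2,4,6$, the best half-width from $a_0$ registers therefore has order $a_0^{-1/3}$, $a_0^{-2/5}$ and $a_0^{-3/7}$. The usual HyperLogLog error bar has order $a_0^{-1/2}$. It can hold for every $k$-wise independent function only if $k\ge(1-o(1))\log a_0/\log\log a_0$, whatever estimator is used.

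## 6. Conclusions

With one hash function, no fixed degree of independence guarantees the $O(\varepsilon^{-2})$ memory that mergeable sketches achieve under ideal hashing. For linearizable sketches, the loss is measured by $\kappa(\xi)$.

Two questions remain open. We have not determined the leading constant for bounded $k$. For general mergeable sketches we have treated only fixed $k$, so their threshold may differ from $k_*$.

# Supplementary Material

## A. Special functions used in the paper

Expanding at zero gives $G(t)/J(t)=\log_2(e^2/t)+o(1)$, and hence
$$\kappa(x)=\log_2(e^2/x)+o(1)\qquad(x\to0).\tag{A.1}$$
Since $\xi\ge\varepsilon$, we have $\kappa(\xi)=O(\log(1/\varepsilon))$. In Section 3 this also gives $x_1=\Omega(\varepsilon)$ and $M=O(\varepsilon^{-3})$.

For fixed $C>0$, uniformly in $j$ as $\varepsilon\to0$,
$$\kappa(C^{1/j}\xi)\sim\kappa(\xi).\tag{A.2}$$
For bounded $j$ this follows from (A.1). For $j\to\infty$ it follows from the uniform continuity of $u\mapsto\log\kappa(e^u)$.

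We use the elementary relations $xe^{-x}\le\mathsf h(x)$, $\iota(x)\le1-e^{-x}$ and
$$\mathsf h(x)=(1-e^{-x})\ell(x)+\log_2(1+2^{-\ell(x)}).\tag{A.3}$$
We also use the standard total variation bounds
$$d_{TV}(\mathrm{Bin}(n,p),\mathrm{Poi}(np))\le p,\qquad d_{TV}(\mathrm{Poi}(a),\mathrm{Poi}(b))\le\min\{|a-b|,|\sqrt a-\sqrt b|\}.\tag{A.4}$$
The first is in [3]. The second follows from a coupling and from the Hellinger distance.

## B. Proofs of the upper bounds

### B.1. Proof of Lemma 3.1

Let $K_i$ count the objects in cell $i$, and put $P_d(K)=\sum_{a=1}^d(-1)^{a-1}\binom Ka$. The Bonferroni inequalities give
$$|1_{K\ge1}-P_d(K)|\le\binom K{d+1}.$$
Write $E_0$ for expectation under independent $\mathrm{Poi}(y_i)$ counts. Define
$$T_d=\sum_iw_i\big(P_d(K_i)-E_0P_d(K_i)\big),\qquad T=T_j .$$
Since $j+1\le k$, both $E\binom{K_i}{j+1}$ and $E_0\binom{K_i}{j+1}$ are at most $y_i^{j+1}/(j+1)!\le\tau\varepsilon y_i$. This proves the bound on $R$.

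Counting pairs of subsets by the size of their union gives, for a load $y\le4$,
$$E_0\binom K{d+1}^2=\frac{y^{d+1}}{(d+1)!}\sum_{b=0}^{d+1}\binom{d+1}b\frac{y^b}{b!}\le2e^4y\,\frac{(2y)^d}{(d+1)!}.\tag{B.1}$$
For $d=j$, the last fraction is at most $\min\{8^j/(j+1)!,\,2^j\varepsilon\}$, which is $o(1)$ uniformly in $j$. Thus $E_0T^2=(1+o(1))s^2$.

Each term of $T^2$ involves at most $2j\le k$ hash values, so $ET^2$ can be computed for an ideal hash function. Let $a$ be the total area of the cells. The ideal counts have density
$$\frac{P\big(\mathrm{Poi}(n(1-a))=n-\sum_iK_i\big)}{P(\mathrm{Poi}(n)=n)}\le1+o(1)$$
with respect to the Poisson counts, by Stirling's formula. This bounds $ET^2$, and it also shows that the density tends to $1$ in $L^2$.

For the last assertion, fix $d$. The same argument and (B.1) give $E(T-T_d)^2\le(\delta_d+o(1))s^2$, where $\delta_d\to0$ as $d\to\infty$. Also $E_0T_d^2=(1+O(\sqrt{\delta_d}))s^2$.

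Under $E_0$, each fixed cumulant of $T_d$ is $O(s^2)$, so for large $d$ its standardized moments tend to the Gaussian moments. Cauchy–Schwarz transfers these limits to the ideal hash function. They then hold for $H$ because $k\to\infty$. Apply the method of moments and let $d\to\infty$. ∎

### B.2. Proof of Proposition 3.2

**Size.** The quantity $\Lambda_u$ is nondecreasing in $u$, so the forced cells form a final segment. A state is determined by its last unforced index $u$ and by $S_1,\dots,S_u$, with $\Lambda_u\le\Lambda_*$. Bounding the indicator of this constraint by $2^{\Lambda_*-\Lambda_u}$ gives
$$|L|\le2I\,2^{\Lambda_*}\prod_{d\ge1}\big(1+2^{-\ell(x_1e^{-d/M})}\big).$$
Compare the logarithm of the product with an integral and use (A.3). We obtain
$$B\le(1+\eta)MG(x_1)+\log_2(2I).$$
Now apply (A.2) and $I=O(M\log N)$.

**The cells used by the query are not forced.** Put $n=F_0$. Let $u$ be the last index with $np_u\le x_1\exp(2\varepsilon^{1/4})$. Since $j\le\lceil\log(1/\varepsilon)\rceil$, Lemma 3.1 applies to the cells $i\le u$.

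Use the weights $\ell(x_1p_i/p_u)$ for $i<u$. Riemann sums give
$$\sum_{i<u}U_i\,\ell(x_1p_i/p_u)\le(1+o(1))M\int_0^{x_1}(1-e^{-x})\ell(x)\frac{dx}x+T+R,$$
with $E|T|+E|R|=O(\varepsilon MG(x_1))$. With probability $1-o(1)$ the right side is below $\Lambda_*$. In that case $S_i=U_i$ for all $i\le u$.

**The preliminary estimate.** Suppose $Mnp_i\asymp1/\varepsilon$. The number of objects in the first $i$ cells has mean $Mnp_i+O(1)$ and variance $O(1/\varepsilon)$. The expected number of pairs sharing one of these cells is $O(M(np_i)^2)=O(1)$.

Chebyshev's and Markov's inequalities show that $|\log(\tilde n/n)|\le2\varepsilon^{1/3}$ with probability $1-o(1)$. On this event $\nu$ takes one of at most two deterministic values, both with $|\log(\nu/n)|\le\varepsilon^{1/4}$.

**The final estimate.** Put $s_*^2=MJ(x_1)=(1+\eta)q^2\varepsilon^{-2}$. The quantity $s^2$ of Lemma 3.1 is $(1+o(1))s_*^2$ for the weights $w^n$, and $o(s_*^2)$ for the weights $w^\nu-w^n$. Hence, for both values of $\nu$,
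$$\sum_iw_i^\nu(U_i-1+e^{-np_i})=T+R_\nu,\qquad E|R_\nu|\le(O(\tau)+o(1))s_*,$$
where $T$ is the polynomial part for $w^n$.

On $|\theta-\log n|\le\varepsilon$, the increasing function $\theta\mapsto\sum_iw_i^\nu(1-\exp(-e^\theta p_i))$ has slope $(1+o(1))s_*^2$. The interval therefore covers $n$ whenever
$$|T+R_\nu|\le(1-o(1))\sqrt{1+\eta}\;qs_* .$$
By Chebyshev's inequality, or by asymptotic normality when $k\to\infty$,
$$\liminf P\big(|T|\le(1+\eta/4)qs_*\big)>\alpha,$$
with a margin independent of $\tau$. Since $\sqrt{1+\eta}\ge1+\eta/3$, Markov's inequality for $R_\nu$ completes the proof when $\tau$ is small. The argument applies to every sequence of streams and hash functions, so it is uniform. ∎

### B.3. Upper bound in Theorem 4.3

Put $\tau=(1-\alpha)/500$ and $x_1=\min\{1,\tau\xi\}$. Use one column with $m$ rows, where $m$ is the least power of two above $1/(\tau^2\varepsilon^2x_1)$.

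Let $O_l$ count the rows with $X\ge l$. This is the occupancy count of $m$ cells of load $y_l=2^{1-l}F_0/m$. For small $\varepsilon$, exactly five levels $1\le l\le X_{\max}$ have $y_l\in(x_1/32,x_1]$. At each of them, Lemma 3.1 gives
$$E\,|O_l-m(1-e^{-y_l})|\le\sqrt{2my_l}+2\tau\varepsilon my_l\le10\tau\varepsilon my_l .$$
With probability at least $\alpha$, all five deviations are at most $\varepsilon my_l/10$.

Since $O_l$ is nonincreasing, the first $l$ with $O_l\le mx_1/8$ is then one of these five levels. For that $l$, the estimate $\hat F=-2^{l-1}m\log(1-O_l/m)$ satisfies $|\log(\hat F/F_0)|\le\varepsilon$. ∎

## C. Detailed proof of Theorem 4.1

The upper bound is Proposition 3.2. For the lower bound, only $\gamma(H(o))$ matters, so we replace $[0,1)$ by a finite probability space $(\Omega,\mu)$. A $k$-wise independent law on $\Omega^n$ with marginals $\mu$ lifts to a hash function: draw independent uniform points in the fibers of $\gamma$, and hash all other objects independently.

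In this section, $C$ denotes constants that depend only on $k$ and $\alpha$.

### C.1. Restoring exact independence

Write $f=\sum_Af_A$ for the Hoeffding decomposition of a function on $(\Omega^n,\mu^n)$. Thus $f_A$ depends only on the coordinates in $A$ and is centered in each of them. Put $f^{\le k}=\sum_{|A|\le k}f_A$.

The next lemma is an analogue of the results of [2, 16] for bits. Its constant depends on neither $n$ nor $\Omega$.

**Lemma C.1.** *Let $f$ be a probability density on $\Omega^n$. Suppose that every function $f'$ obtained from $f-1$ by fixing at most $k$ coordinates satisfies $\|(f')^{\le k}\|_2\le\rho$. Then $f$ is within total variation $C\rho$ of a $k$-wise independent law with marginals $\mu$.*

*Proof.* We first recall the square function inequality of Bourgain [6]. If $q$ has degree at most $k$, then
$$E\Big(\sum_Aq_A^2\Big)^{1/2}\le C\|q\|_1.\tag{C.1}$$
Here is a proof. The maps $q\mapsto\sum_At^{|A|}q_A$, for $0\le t\le1$, are $L^1$ contractions. By interpolation in $t$, we may assume that $q$ is homogeneous of degree $d$.

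Take independent $y,y'\sim\mu^n$, and use fair signs to choose each coordinate from $y$ or $y'$. As a function of the signs, $q$ has degree at most $d$. Its coefficients $b_A$ with $|A|=d$ satisfy $E(b_A\mid y)=2^{-d}q_A(y)$. Bonami's inequality [5] gives $\|\cdot\|_2\le3^d\|\cdot\|_1$ for polynomials of degree $d$ in fair signs. Together with Jensen's inequality, this proves (C.1).

Now let $W=\sum_{1\le|A|\le k}f_A^2$, and fix $y_A$ with $|A|\le k$. For $D\subset A$, the components of $f-1$ that meet $A$ exactly in $D$ sum to a signed average of restrictions of $f-1$, with total weight $2^{|D|}$. Therefore
$$E(W\mid y_A)\le\sum_{D\subset A}4^{|D|}\rho^2\le5^k\rho^2 .$$
It follows that $\mathcal G=\{W\le2\cdot5^k\rho^2\}$ has conditional probability at least $1/2$ given any such $y_A$. For $q$ of degree at most $k$, Cauchy–Schwarz and (C.1) give
$$|E(f-1)q|\le\sum_{1\le|A|\le k}E|f_Aq_A|\le2E\Big(1_{\mathcal G}\sum_{1\le|A|\le k}|f_Aq_A|\Big)\le C\rho\|q\|_1 .$$
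By the Hahn–Banach theorem, there is $\phi$ with $\phi^{\le k}=(f-1)^{\le k}$ and $\|\phi\|_\infty\le C\rho$. The density $(f-\phi+\|\phi\|_\infty)/(1+\|\phi\|_\infty)$ has the required properties. ∎

### C.2. One block of objects

Suppose that $B\le c\varepsilon^{-2}\log(1/\varepsilon)$ with $c\le1$. Put
$$b=\lceil\varepsilon^{-4}\rceil,\qquad \zeta=\varepsilon^{1/(20k^2)} .$$
Let $S$ be the state generated by independent values $y_1,\dots,y_b$. Let $\chi_y$ indicate that $S$ absorbs $y$.

Among $b+1$ values, consider those not absorbed by the join of the others. Their subsets have distinct joins, so there are at most $B$ of them. By exchangeability,
$$E\,\mu\{y:\chi_y=0\}\le B/b.\tag{C.2}$$
Hence $\mathcal R=\{y:P(\chi_y=0)>\zeta\}$ satisfies $\mu(\mathcal R)\le B/(\zeta b)\le\varepsilon$.

We next use the pinning argument of [15, 19]. There is a vector $\Gamma$ of at most $1/\varepsilon$ of the indicators $\chi_y$ such that
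$$\iint_{\mathcal R^2}E\big[\mathrm{Cov}(\chi_y,\chi_{y'}\mid\Gamma)^2\big]\,d\mu\,d\mu\le\varepsilon\mu(\mathcal R)^2.\tag{C.3}$$
Indeed, if (C.3) fails, adjoining a suitable $\chi_{y'}$ lowers $\int_{\mathcal R}E\,\mathrm{Var}(\chi_y\mid\Gamma)\,d\mu$ by more than $\varepsilon\mu(\mathcal R)$. This integral is initially at most $\mu(\mathcal R)$.

Put $\pi_y=P(\chi_y=1\mid\Gamma)$ and $\mathcal L=\{y\in\mathcal R:\pi_y<\zeta\}$. We claim that
$$b\,E\mu(\mathcal L)\le C\Big(\frac1\varepsilon+\frac B{\log(1/\varepsilon)}\Big).\tag{C.4}$$
Since the $y_i$ are independent and exchangeable, the mutual informations satisfy $I(y_1;\Gamma)\le1/(\varepsilon b)$ and $I(y_1;S)\le B/b$. If an event has probabilities $p$ and $p'$ under two laws, their relative entropy is at least $p\log(p/p')-p+p'$.

Let $a=E\mu(\mathcal L)$ and $p=P(y_1\in\mathcal L)$. If $p<a/2$, the event $\{y_1\in\mathcal L\}$ gives $a/7\le1/(\varepsilon b)$.

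Otherwise, consider the event that $y_1$ lies in $\mathcal L$ and is absorbed by $S$. It has probability $p$ under the joint law of $(y_1,S)$, and at most $\zeta a$ under the product law. Hence $B/b\ge\frac a2\log\frac1{2e\zeta}$. This proves (C.4).

Finally, define
$$g(y)=\begin{cases}1-\chi_y/\pi_y,&y\in\mathcal R\setminus\mathcal L,\\0,&\text{otherwise.}\end{cases}$$
Then $|g|\le1/\zeta$ and $E(g(y)\mid\Gamma)=0$. By (C.3),
$$\iint\big(E\,g(y)g(y')\big)^2d\mu\,d\mu\le\zeta^{-4}\varepsilon\mu(\mathcal R)^2.\tag{C.5}$$

### C.3. A law that hides objects

Take $2k$ independent blocks as above, with functions $g_1,\dots,g_{2k}$, and put $\Pi=\prod_ag_a$. Add a last block of $m$ objects, where $b\le m\le b(1+C\varepsilon)$. Given the other blocks, its values are independent with density $1+u$, where
$$u=-\vartheta\Big(\Pi-\int\Pi\,d\mu\Big),\qquad\vartheta=1-b/m .$$
This is a density because $|u|\le C\varepsilon\zeta^{-2k}=o(1)$. With $Q=\zeta^{-5k}$, we have for small $\varepsilon$
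$$m\|u\|_2^2\le m\vartheta^2\zeta^{-4k}\mu(\mathcal R)\le Q,\qquad Q^k=\varepsilon^{-1/4}.\tag{C.6}$$

Let $\Pi'$ and $u'$ be obtained by resampling any one of the $2k$ blocks. Bounding the other factors by $1/\zeta$ and using (C.5) gives $E\langle\Pi,\Pi'\rangle^2\le\zeta^{-8k}\varepsilon\mu(\mathcal R)^2$. Also $|\int\Pi|\le\zeta^{-2k}\mu(\mathcal R)$. Consequently,
$$m\,E|\langle u,u'\rangle|\le2Q\sqrt\varepsilon.\tag{C.7}$$

We now check the hypothesis of Lemma C.1 for the joint density $f=\prod_o(1+u(y_o))$, where $o$ ranges over the last block. Fix any $k$ or fewer coordinates. The restriction is
$$(1+\Xi)\sum_Du_D,\qquad u_D=\prod_{o\in D}u(y_o).$$
Here $D$ ranges over sets of unfixed objects in the last block. The factor $\Xi$ depends only on the first $2k$ blocks, and $|\Xi|\le C\varepsilon\zeta^{-2k}$.

Since $u$ is centered, different sets $D$ give orthogonal terms, and only $|D|\le k$ contributes to degree at most $k$. By (C.6), the terms containing $\Xi$ have total squared norm at most $C\varepsilon^2\zeta^{-4k}Q^k=o(1)$.

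Consider now a component of $u_D$ of degree at most $k$, with $D\ne\emptyset$. It involves at most $k-1$ of the first $2k$ blocks. At least $k$ of these blocks have no fixed coordinate, so the component avoids one of them.

Let $E_a$ average over such a block. Then $\|E_au_D\|_2^2=E\langle u,u'\rangle^{|D|}$. The bound (C.7) still applies, because its proof is uniform in the other blocks. The total squared norm of these components is therefore at most
$$2k\sum_{d=1}^km^dE|\langle u,u'\rangle|^d\le CQ^k\sqrt\varepsilon=o(1).$$
By Lemma C.1, our law is within $o(1)$ of an exactly $k$-wise independent law.

### C.4. The state does not reveal $m$

Condition on the first $2k$ blocks, and let $\mathcal F$ be the set of values that are free for their join. The last block affects the state only through its values in $\mathcal F$.

By (A.4) and (C.2), at total variation cost $o(1)$ we may replace these values by a Poisson process on $\mathcal F$ with intensity $m(1+u)$ relative to $\mu$. We may also drop the term $\int\Pi$ from $u$, at cost
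$$m\vartheta\,\zeta^{-2k}\mu(\mathcal R)\,E\mu(\mathcal F)=o(1).$$
On $\mathcal F$ the function $\Pi$ takes only the values $0$ and $1$. The resulting intensity is $m$ on $\mathcal F'=\mathcal F\cap\{\Pi=0\}$, and it is exactly $b$ on the rest of $\mathcal F$.

The set $\mathcal F'$ lies in the union of $\mathcal F\setminus\mathcal R$ and the $2k$ sets $\mathcal L$. Independence of two blocks and (C.2) give $E\mu(\mathcal F\setminus\mathcal R)\le\zeta B/b$.

By (A.4) and (C.4), the distance from the state law to the law $P_*$ obtained with constant intensity $b$ is at most
$$C\varepsilon\sqrt{b\,E\mu(\mathcal F')}+o(1)\le C\sqrt c+o(1).$$

Apply this with $m_l=\lceil b(1+3(2k+1)l\varepsilon)\rceil$ for $0\le l<\lceil2/\alpha\rceil$. The cardinalities $n_l=2kb+m_l$ lie in $[\varepsilon^{-3},N]$, and the events $\{|\log(\hat F/n_l)|\le\varepsilon\}$ are disjoint. One of them has $P_*$-probability at most $\alpha/2$. For small $c$, the coverage at that cardinality is less than $\alpha$ under a $k$-wise independent hash function. ∎

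## D. Lower bounds in Theorems 4.2 and 4.3

Suppose that the cells of a column are hit independently with probabilities $1-e^{-tp_i}$. Let $v_i(t)$ be the probability that cell $i$ is not forced, and put $g_i(t)=v_i(t)e^{-tp_i}=P(S_i=0)$. Both are nonincreasing in $t$. A cell that is free for a union of four samples is free for each of them, so $g_i(4t)\le g_i(t)^4$.

We assume for now that every column satisfies
$$t\sum_ip_ig_i(t)\le\varepsilon^{-4}\qquad\text{for all }t>0.\tag{D.1}$$

Fix $\beta\in(0,1)$ and $K\ge1$, and put $C_1=2e^4K/\beta$. Set $x_0=C_1^{1/j}\xi$ if this number is at most $4$, and $x_0=\infty$ otherwise. Fix $\lambda\in[\varepsilon^{-7},N/2]$ and write $x_i=\lambda p_i$.

Call a cell *relevant* if $g_i(\lambda/8)>\varepsilon^2$. Relevant cells have $x_i\le16\log(1/\varepsilon)$, and by (D.1) their total area is at most $8\varepsilon$. A relevant cell is *light* if $x_i\le x_0$, and *heavy* otherwise.

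Let $Q_\theta$ be the state law when cells are hit independently, with load $x_ie^\theta$ in light cells and load $x_i$ in all other cells.

### D.1. Removing the information in heavy cells

**Lemma D.1.** *For small $\varepsilon$ and each $\theta\in[0,K\varepsilon]$, there is a $k$-wise independent hash function for which the state of a column on $n=\lceil\lambda e^\theta\rceil$ objects is within total variation $2\beta$ of $Q_\theta$.*

*Proof.* Parity constraints, and mixtures that restore moments, are also used in [17].

Put $\pi(x)=P(\mathrm{Poi}(x)>j)=\int_0^xe^{-u}u^j\,du/j!$. For each heavy cell, define
$$y_i=x_ie^\theta,\qquad d_i=\frac{e^{y_i-x_i}-1}{\pi(y_i)}\le\frac{2K\varepsilon x_i}{\pi(x_i)} .$$
We claim that $d_i\le\beta$. The function $\pi(x)/x$ increases on $(0,j]$. Thus, for $x_0<x_i\le j$,
$$\pi(x_i)/x_i\ge e^{-4}x_0^j/(j+1)!=e^{-4}C_1\varepsilon .$$
For $x_i>j$, the value $\pi(x_i)$ is bounded below by an absolute constant, so $d_i=o(1)$.

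Let $W$ be the complement of the relevant cells. Label the objects independently. A light label $i$ has probability $p_i$, a heavy label $i$ has probability $2p_i$, and all other objects get label $0$.

Objects with a light label go to their cell, and those with label $0$ go to $W$. An object with heavy label $i$ receives a sign: it goes to $C_i$ if the sign is $-1$, and to $W$ otherwise. Positions within these sets are independent and uniform. Independent fair signs would give an ideal hash function.

Draw a common variable $\sigma$, equal to $1$ with probability $1-\beta$ and to $-(1-\beta)/\beta$ otherwise. Then $E\sigma=0$ and $|\sigma d_i|\le1$. If more than $j$ objects have heavy label $i$, give their signs the density
$$1+\sigma d_i\prod_os_o$$
with respect to fair signs. Otherwise use fair signs. Different groups are independent given $\sigma$ and the labels.

Given $\sigma$ and the labels, a nonempty product of signs has nonzero mean only if it consists of entire biased groups. A product of at most $2j+1$ signs can contain only one such group, and its mean $\sigma d_i$ averages to zero. Hence the hash function is $(2j+1)$-wise independent, and $2j+1\ge k$.

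Condition on $\sigma=1$, at cost $\beta$. By (A.4), at a further cost $O(\varepsilon)$ we may take the group sizes to be independent Poisson variables, with means $x_ie^\theta$ for light labels and $2y_i$ for heavy labels. A heavy cell is then empty with probability
$$e^{-y_i}\big(1+d_i\pi(y_i)\big)=e^{-x_i}.$$
The relevant hit indicators thus have the law prescribed by $Q_\theta$.

It remains to treat $W$. Among the objects with label $0$, select an independent $\mathrm{Poi}(\lambda|W|/2)$ number. This is possible with probability $1-o(1)$. The state generated by these objects and the relevant hits stochastically dominates the state at intensity $\lambda/2$. Its expected free area in $W$ is at most
$$\sum_{i\ \text{not relevant}}p_i\,g_i(\lambda/8)^4\le8\varepsilon^2/\lambda .$$
There are at most $2\lambda$ other objects in $W$, and their positions are independent and uniform. They change this state with probability $O(\varepsilon^2)$. The same reduction applies to $Q_\theta$, which proves the lemma. ∎

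### D.2. The information that remains

Summing over all columns, put
$$\mathcal J(\lambda)=\sum_{i:\ \lambda p_i\le x_0}v_i(\lambda)\,\iota(\lambda p_i).$$

**Lemma D.2.** *Given $\delta>0$, one can choose $\beta$ and $K$, depending only on $\delta,\alpha,c_0$, so that the following holds for small $\varepsilon$. If the sketch satisfies (D.1) and admits a $(k,\varepsilon,\alpha)$-interval, then*
$$\mathcal J(\lambda)\ge(1-\delta)z_\alpha^2\varepsilon^{-2}\qquad\text{for all }\lambda\in[\varepsilon^{-7},N/2].$$

*Proof.* Apply Lemma D.1 independently to the columns, and again write $Q_\theta$ for the product law. Put $a=\varepsilon+\varepsilon^2$ and $\hat\theta=\log(\hat F/\lambda)$. Then
$$Q_\theta(|\hat\theta-\theta|\le a)\ge\alpha-2c_0\beta\qquad(0\le\theta\le K\varepsilon).\tag{D.2}$$

For a possible state $s$, the probability $Q_\theta(s)$ is a product over its unforced cells. Therefore
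$$-\partial_\theta^2\log Q_\theta(s)=\sum_{i\ \text{light, unforced}}f_{s_i}(x_ie^\theta),\qquad f_0(x)=x,\quad f_1(x)=\frac{x(xe^x-e^x+1)}{(e^x-1)^2}.$$
Let $V_s$ be the maximum of this quantity over $[0,K\varepsilon]$.

Both functions are positive. On the relevant loads they change by a factor $1+o(1)$ over this range of $\theta$. Moreover, $e^{-x}f_0(x)+(1-e^{-x})f_1(x)=\iota(x)$. Under $Q_\theta$, cell $i$ is unforced with probability at most $v_i(\lambda)$. Hence
$$E_\theta V_S\le(1+o(1))\mathcal J(\lambda).\tag{D.3}$$

Let $r=Ra$ with $R>1$, and suppose that $[\hat\theta(s)-r,\hat\theta(s)+r]\subset[0,K\varepsilon]$. The function $u\mapsto\log Q_{\hat\theta+u}(s)+V_su^2/2$ is convex. It lies below its chord through $\pm a$ on $[-a,a]$, and above that line outside. If the chord has slope $b$, then
$$\frac{\int_{|u|\le a}Q_{\hat\theta+u}(s)\,du}{\int_{a\le|u|\le r}Q_{\hat\theta+u}(s)\,du}\le\frac{\int_0^a\cosh(bu)e^{-V_su^2/2}du}{\int_a^r\cosh(bu)e^{-V_su^2/2}du}.$$
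The right side is largest at $b=0$. Thus
$$\int_{-a}^aQ_{\hat\theta+u}(s)\,du\le\frac{\Psi(a\sqrt{V_s})}{\Psi(r\sqrt{V_s})}\int_{-r}^rQ_{\hat\theta+u}(s)\,du,$$
where the ratio means $1/R$ if $V_s=0$.

For large $R$, this ratio is at most $\Psi(a\sqrt{V_s})+\beta$, uniformly in $V_s$. Indeed, if $V_s\ge1/(ar)$, the denominator is at least $\Psi(\sqrt R)$. Otherwise the ratio is $O(R^{-1/2})$.

Integrate (D.2) over $[a+r,K\varepsilon-a-r]$ and apply this bound to each state. Since $v\mapsto\Psi(a\sqrt v)$ is concave, (D.3) gives
$$(\alpha-2c_0\beta)\Big(1-\frac{2(a+r)}{K\varepsilon}\Big)\le\Psi\Big(a\sqrt{(1+o(1))\mathcal J(\lambda)}\Big)+\beta .$$
Choose $\beta$ small, then $R$ large, and then $K$ large. ∎

### D.3. End of the proof of Theorem 4.2

The upper bounds are Proposition 3.2 with $\eta\to0$. For the lower bound we may assume that $B\le\varepsilon^{-4}$.

We use the entropy argument of [13]. Hit the cells independently with probabilities $\min\{1-e^{-tp_i},1/2\}$. Each cell is then unforced with probability at least $v_i(t)$. The chain rule for entropy gives
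$$\mathcal H(t):=\sum_iv_i(t)\,\mathsf h(tp_i)\le B .$$
In particular, (D.1) holds. For $t\le1/2$, a column is hit with probability at most $t$, so also $\mathcal H(t)\le c_0h_2(t)+tB$.

By the definition of $\kappa$, we have $G(t)\ge\kappa(x_0)J(\min\{t,x_0\})$ for all $t$. On $(0,N/2]$, each nonincreasing function $v_i$ is a positive mixture of indicators of initial intervals. Consequently,
$$\kappa(x_0)\int_0^{N/2}\mathcal J(t)\frac{dt}t\le\int_0^{N/2}\mathcal H(t)\frac{dt}t\le B(\log N+1)+O(1).$$
Lemma D.2 bounds the left side from below by
$$(1-\delta)\,\kappa(x_0)\,z_\alpha^2\,\varepsilon^{-2}\log(N\varepsilon^7/2).$$
Use (A.2) and $\log N/\log(1/\varepsilon)\to\infty$, and then let $\delta\to0$. ∎

### D.4. End of the proof of Theorem 4.3

We may assume that $a_0\le\varepsilon^{-4}$. In one row, the probability that cell $i$ is the first hit cell is $v_i(t)(1-e^{-tp_i})$. These probabilities sum to at most $1$. This proves (D.1), and it shows that each row contributes at most $1$ to $\mathcal J$.

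A cell and all its predecessors in its row have total area at most $2^{z_0+1}$ times the area of that cell. Thus the cells of a row with load at most $x_0$ have total load at most $2^{z_0+1}x_0$. Since $\iota(x)\le x$, we obtain
$$\mathcal J(\lambda)\le a_0\min\{1,\,2^{z_0+1}C_1\xi\}.$$
Lemma D.2, with $\delta=1/2$ and $\lambda=\varepsilon^{-7}$, gives the lower bound. ∎
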